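# On the Structural Complexity of Step Semantics for Database Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta rules specify how to repair a database by deleting tuples. Gilad, Deutch and Roy showed that finding a minimum repair is NP-hard both under *independent semantics*, which may delete any tuples, and under *step semantics*, which must fire the rules one at a time. We ask how simple the data must be before each becomes tractable. For a fixed program, independent semantics takes linear time on databases of bounded treewidth. In contrast, we give a fixed non-recursive program for which step semantics is NP-hard on disjoint unions of paths. For every fixed program, with recursion and $\neq$ allowed, we solve step semantics on databases $D$ of treedepth $d$ in time $2^{2^{2^{O(d\log d)}}}|D|$. Under the Exponential Time Hypothesis, this triple-exponential dependence is optimal for our hard program, including the factor $\log d$. Behind these bounds is an unconditional one: every step repair can be carried out in $2^{2^{O(d\log d)}}$ rounds of commuting deletions, and for the hard program some minimum repairs need $2^{2^{\Omega(d\log d)}}$ rounds.

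## 1 Introduction

Restoring consistency by deleting tuples is a long-studied approach to data repair [1, 4, 13]. Gilad, Deutch and Roy [10] introduced *delta rules* as a common language for denial constraints, causal rules and deletion triggers, and gave these rules four semantics. End and stage semantics are computable in polynomial time. Independent and step semantics are NP-hard, both by reductions from vertex cover.

The two hard semantics ask for different things. Independent semantics asks for a set of tuples. Step semantics also asks for an *order* in which the rules can delete them. The vertex cover reduction does not expose this difference, since its minimum repairs can be deleted in any order. This leads to our question: *what does the order cost, and how simple must the data be for that cost to be affordable?*

**Example 1.1.** A database stores several queues as linked lists, and its rules remove entries from the front. One queue holds maintenance slots, each of which is committed to type 0 or type 1 by deleting one of two tuples. The other queues hold jobs. A job may be deleted only while it is current in its own queue and the current slot has its type. If any job is left behind, a large table is wiped.

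Suppose the job queues have types $01$ and $10$. With three slots, the commitment $010$ serves both queues and the table survives. With two slots, every firing order loses the table. Independent semantics simply deletes the queues in both cases. The data consists of disjoint paths, yet step semantics has to find a common supersequence.

### Our Contributions

The program is fixed throughout. It may use recursion, constants and $\neq$, but no built-in order between variables. Theorem 3.5 states the main results formally.

**Hardness on paths.** We give a non-recursive program $H$, over unary and binary relations, for which step semantics is NP-hard on disjoint unions of paths. It is even NP-hard to approximate within $|D|^{1-\varepsilon}$. Independent semantics takes linear time on every class of bounded treewidth.

**The tractability frontier.** Consider a class of graphs closed under subgraphs. Unless PTIME = NP, step semantics is tractable over this class for all programs exactly when the class has bounded *treedepth*.

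**The number of rounds.** On databases of treedepth $d$, any firing sequence can be rearranged into $2^{2^{O(d\log d)}}$ rounds, however large the database is. For $H$ this bound is tight up to the constant in the top exponent. No complexity assumption is needed.

**A tight triple-exponential running time.** Step semantics is computable in time $2^{2^{2^{O(d\log d)}}}|D|$, against $2^{d^{O(1)}}|D|$ for independent semantics. Under the Exponential Time Hypothesis (ETH), $O(d\log d)$ cannot be replaced by $o(d\log d)$ for $H$.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$, and logarithms are binary. For sets of reals, $I<J$ means that every point of $I$ precedes every point of $J$.

**Delta rules.** A database $D$ is a finite set of tuples. Each relation $R$ has a delta relation $\Delta_R$ that records its deleted tuples. A *delta rule* [10] has the form
$$\Delta_R(\bar x)\ \text{:-}\ R(\bar x),\,Q_1,\dots,Q_l,$$
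where each $Q_i$ is a base atom or a delta atom. We also allow inequalities $x\neq y$ between variables of these atoms. A *program* is a finite set of rules, possibly recursive.

Constants, and comparisons of a variable with a constant, are allowed as well. We replace them by auxiliary unary relations over the elements of $D$, whose tuples may not be deleted.

**Semantics.** After deleting $S\subseteq D$, the state of the database is $(D\setminus S)\cup\Delta(S)$. The set $S$ is *stabilizing* if this state satisfies no rule body. The result of independent semantics, $Ind(P,D)$, is a smallest stabilizing set.

A *firing sequence* starts with $S=\emptyset$. It repeatedly chooses an assignment that satisfies a rule body in the current state, and adds the head tuple to $S$. A *step repair* is a stabilizing set produced by a firing sequence. The result of step semantics, $Step(P,D)$, is a smallest step repair.

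**Structure of a database.** The *Gaifman graph* of $D$ joins two distinct elements if they occur in a common tuple. Graph parameters of $D$ refer to this graph. An *elimination forest* is a rooted forest on the vertices in which every graph edge joins an ancestor to a descendant. The *treedepth* is the least height of such a forest, counted in vertices. We use these standard facts [16].

- Treewidth is smaller than treedepth.
- The treedepth of a graph is the maximum over its components, and adding a vertex raises it by at most one.
- A path on $n$ vertices has treedepth $\lceil\log(n+1)\rceil$.
- A graph of treedepth $d$ contains a path on $d$ vertices.

Asymptotic notation hides constants that depend on the program, and we assume $d\ge2$. ETH [12] implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

## 3 Framework for Scheduling Deletions

### 3.1 Schedules and Rounds

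It is convenient to describe a firing sequence by real-valued deletion times.

**Definition 3.1.** Let $\tau:D\to\mathbb R\cup\{\infty\}$. We say that $\tau$ *deletes* $t$ if $\tau(t)<\infty$. A *witness* for such a tuple $t$ is an assignment to a rule, with head tuple $t$ and satisfying the inequalities, that maps

- every delta atom to a tuple $t'$ with $\tau(t')<\tau(t)$, and
- every base atom either to $t$ or to a tuple $t'$ with $\tau(t')>\tau(t)$.

The function $\tau$ is a *schedule* if every tuple it deletes has a witness. Its number of *rounds* is the number of distinct finite values it takes.

**Proposition 3.2.** *A set is produced by a firing sequence if and only if it is the set deleted by a schedule. The tuples of one round may be fired in any order.*

*Proof.* Given a firing sequence, let $\tau(t)$ be the step at which $t$ is deleted. Given a schedule, list its deleted tuples by nondecreasing time, breaking ties arbitrarily. When $t$ is reached, the delta tuples of its witness have been deleted and the base tuples are still present. ∎

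**Example 3.3.** The hardness proof for step semantics in [10] uses the rule $\Delta_V(x)\ \text{:-}\ V(x),E(x,y),V(y)$ on an undirected graph. Every vertex of a minimum vertex cover has a neighbor outside the cover. So the whole cover can be deleted in one round.

### 3.2 Problem Statement and Results

**Definition 3.4.** For a program $P$, let $rounds_P(d)$ be the least $L$ such that every step repair of every database of treedepth at most $d$ has a schedule with at most $L$ rounds.

It is not evident that this number is finite. We determine its worst-case growth, and that of the time needed to find $Step(P,D)$.

**Theorem 3.5.** *For every fixed program $P$:*

1. *$rounds_P(d)\le 2^{2^{O(d\log d)}}$.*
2. *$Step(P,D)$ is computable in time $2^{2^{2^{O(d\log d)}}}|D|$, where $d$ is the treedepth of $D$.*

*There is a fixed non-recursive program $H$, over unary and binary relations and without constants or inequalities, such that:*

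3. *$rounds_H(d)\ge 2^{2^{\Omega(d\log d)}}$, even if only minimum step repairs are considered.*
4. *For every $\varepsilon>0$, approximating $|Step(H,D)|$ within $|D|^{1-\varepsilon}$ is NP-hard on disjoint unions of paths. It is also NP-hard on databases of treedepth $O(\log\log|D|/\log\log\log|D|)$.*
5. *Under ETH, $|Step(H,D)|$ cannot be computed in time $2^{2^{2^{o(d\log d)}}}|D|^{O(1)}$.*

**Corollary 3.6.** *Assume PTIME $\ne$ NP, and let $\mathcal C$ be a class of graphs closed under subgraphs. Step semantics is computable in polynomial time, for every fixed program, on databases with Gaifman graph in $\mathcal C$ if and only if $\mathcal C$ has bounded treedepth.*

*Proof.* Bounded treedepth is covered by item 2. If the treedepth is unbounded, then $\mathcal C$ contains all paths, and hence all disjoint unions of paths. Item 4 applies. ∎

Section 4 treats items 3–5, and Section 5 treats items 1–2. Proofs that are sketched or omitted there appear in full in the Appendix.

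## 4 Complexity of Ordering Deletions

### 4.1 The Hard Program

Let $On(x)$ abbreviate the three atoms $\Delta_A(x),Next(x,x'),A(x')$, with a fresh variable $x'$ at each use. The program $H$ has the following rules.

```
(1) Δ_A(x)   :- A(x), Next(x,y), A(y)
(2) Δ_Rcv(x) :- Rcv(x), On(x), Chan(x,u), Sym(x,e),
                Snd(y), On(y), Chan(y,u), Sym(y,e)
(3) Δ_Cb(x)  :- C0(x), C1(x)                     for b in {0,1}
(4) Δ_C#(x)  :- C#(x)
(5) Δ_Rb(x)  :- Rb(x), On(x), Δ_Cb(y), On(y)     for b in {0,1,#}
(6) Δ_Z(x)   :- Z(x), F(y)                       for F in {A,Rcv,R0,R1,R#}
```

The only delta relations in rule bodies are derived by rules (1), (3) and (4), whose own bodies have no delta atoms. So $H$ is non-recursive.

Apart from rule (2), this is Example 1.1. The relations $C_b$ describe slots, the relations $R_b$ describe jobs, and $Z$ is the large table. The type $\#$ is a separator. Rule (2) will let us replace long queues by shallow structures.

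A *chain* has distinct elements $x_1,\dots,x_{n+1}$. Its tuples are all $A(x_i)$, all $Next(x_i,x_{i+1})$, and $Next(x_{n+1},x_{n+1})$. By rule (1), all its $A$-tuples can be deleted, and only at strictly increasing times. In that case $On(x_{n+1})$ never holds, and for $i\le n$ the condition $On(x_i)$ holds exactly during the open interval
$$W(x_i)=\big(\tau(A(x_i)),\ \tau(A(x_{i+1}))\big),$$
which we call the *window* of $x_i$.

### 4.2 Sequencers

A *network* consists of disjoint chains in which some elements are marked as *senders* or *receivers*. Marking $x$ adds either $Snd(x)$ or $Rcv(x)$, together with one tuple $Chan(x,u)$ and one tuple $Sym(x,e)$. We call $u$ its *channel* and $e$ its *symbol*. Chain elements, channels and symbols form disjoint sets.

By rule (2), a receiver can be deleted exactly at the times that lie both in its own window and in the window of a sender with the same channel and symbol. A schedule is *complete* if it deletes all $A$-tuples and all $Rcv$-tuples.

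**Definition 4.1.** An *$n$-sequencer* is a network with unmarked chain elements $p_1,\dots,p_n$, called *ports*, none of them last in its chain, such that

1. a complete schedule exists, and
2. every complete schedule satisfies $W(p_1)<\dots<W(p_n)$.

A chain is a sequencer, but its treedepth is logarithmic in $n$. The next construction does much better. A *copy* of a network renames its chain elements and channels but keeps its symbols.

**Proposition 4.2.** *Let $r,j\ge2$, and let $G$ be a sequencer with at least $j(r+1)$ ports. An $r^j$-sequencer can be obtained from fewer than $r^j$ copies of $G$ by marking some of their ports. The new marks use one fresh channel and the symbols $(h,b)$ with $1\le h<j$ and $b\in\{0,1\}$.*

*Proof sketch.* The copies form a clock with $j$ digits. One copy sends an alternating word of length $r$. Another copy is confined to the $s$-th window of this word if it must first receive letters $1,\dots,s$ and afterwards receive letters $s,\dots,r$. Inside that window it runs the next digit. ∎

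**Example 4.3.** Let $j=2$ and $r=3$. The top copy sends $1,0,1$. Consider a copy that receives $1,0$, then has three ports, and then receives $0,1$. The first pair cannot end before the second window of the top copy, and the second pair cannot start after it. So the three ports lie inside that window. Doing this for each window orders nine ports, although no copy uses more than seven.

Repeating the construction costs one unit of treedepth each time, because the symbols are shared.

**Proposition 4.4.** *Let $n,j\ge2$ with $j^j\ge\log n$. There is an $n$-sequencer of treedepth $O(j)$ and size at most $2^{O(j^2)}n^2$. It can be built in time polynomial in this bound.*

### 4.3 Lower Bounds

In *Binary Supersequence* we are given nonempty words $w_1,\dots,w_g\in\{0,1\}^*$ and a number $K$. The question is whether some word of length $K$ contains every $w_i$ as a subsequence. This problem is NP-complete [17]. We may assume $K\le\sum_i|w_i|$, and we put $n=2\sum_i|w_i|$.

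**Proposition 4.5.** *Given such an instance and an $n$-sequencer $G$, one can build in polynomial time a database $D_0$, consisting of $g+1$ copies of $G$ and unary tuples on their ports, with the following property. Let $D$ consist of $D_0$ and $M>|D_0|$ tuples of $Z$ on fresh elements. Then $|Step(H,D)|\le|D_0|$ for a positive instance, and $|Step(H,D)|\ge M$ for a negative one.*

Taking $G$ to be a chain gives hardness on paths. Taking $G$ from Proposition 4.4 gives hardness at a treedepth $d$ with $d\log d=O(\log\log n)$, which yields the triple-exponential lower bound.

## 5 Handling Bounded Treedepth

### 5.1 Reducing the Number of Rounds

Let $k$ bound the number of rules and relations of $P$, their arities, and the number of atoms and variables in a rule. Put
$$\sigma=k(k+2)^k(d+1)^k .$$

Let $X$ be a set of at most $d$ elements. An *$X$-pattern* is obtained from a rule body by keeping some of its base and delta atoms, substituting elements of $X$ for some variables, and keeping the inequalities between the variables that remain. There are at most $\sigma$ such patterns, and at most $\sigma$ tuples over $X$.

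A *match at time $z$* maps the remaining variables to elements outside $X$ and satisfies the inequalities. It maps base atoms to tuples with $\tau>z$ and delta atoms to tuples with $\tau<z$.

We also need a fact about words. The *leftmost embedding* of a subsequence in a word matches each letter as early as possible. It is pointwise no later than any other embedding. The *rightmost embedding* is symmetric. The following is a form of a bound of Masopust and Thomazo [15].

**Lemma 5.1.** *In a word over $\sigma$ letters, the leftmost embeddings of all subsequences of length at most $m$ together use fewer than $\binom{m+\sigma}{\sigma}\le(m+1)^\sigma$ positions.*

Fix an elimination forest of height at most $d$, and place a dummy root above it. Let $T_v$ be the subtree of a node $v$, and let $D_v$ be the set of tuples that contain an element of $T_v$. For the dummy root put $D_v=D$. The elements of a tuple lie on one root-to-leaf path, so $D_u$ and $D_v$ are disjoint when $u$ and $v$ are incomparable.

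**Proposition 5.2.** *Let $v$ be a node, let $B$ be the union of the sets $D_c$ over its children $c$, and let $\ell\ge\sigma+1$. Suppose a schedule takes at most $\ell$ finite values on each $D_c$. Then some schedule deletes the same set, agrees with it outside $B$, and takes at most $\ell^{2\sigma+8}$ finite values on $B$.*

*Proof sketch.* Each child makes a short word of requests to the rest of the database, and supplies matches of patterns in return. Moving every child to the leftmost embedding of its word would leave few times, by Lemma 5.1, but could destroy matches that others need.

We therefore cut time at all positions of leftmost and rightmost embeddings. A child that supplies a pattern somewhere between two consecutive cuts can be stretched to supply it throughout that interval. Kőnig's theorem then selects a few children to stretch and a few to leave alone, which together preserve the supply. All other children move left. ∎

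Applying this from the leaves upward gives item 1 of Theorem 3.5.

**Proposition 5.3.** *On a database of treedepth at most $d$, every set deleted by a schedule is deleted by one with at most*
$$L(d)=(\sigma+1)^{(2\sigma+9)^{d+1}}=2^{2^{O(d\log d)}}$$
*rounds.*

### 5.2 Algorithm for Step Semantics

Once the number of rounds is bounded, dynamic programming applies.

**Proposition 5.4.** *Given $L\ge1$ and a tree decomposition of $D$ with $O(|D|)$ bags of size at most $d$, one can find in time $2^{O(\sigma L)}|D|$ a smallest step repair among those that have a schedule with at most $L$ rounds, if there is one. One can find $Ind(P,D)$ in time $2^{O(\sigma)}|D|$.*

A tree decomposition of optimal width $w$ can be found in time $2^{O(w^3)}|D|$ [3]. So independent semantics takes time $2^{w^{O(1)}}|D|$ on databases of treewidth $w$.

> **Algorithm 1: Minimum Step Repair**
>
> **Input:** A database $D$. **Output:** $Step(P,D)$.
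>
> 1. Compute the treedepth $d$ and an optimal elimination forest.
> 2. Form the tree decomposition whose bags are the root-to-node paths of the forest.
> 3. Return the repair found by Proposition 5.4 with $L=L(d)$.

**Correctness:** By Propositions 3.2 and 5.3, every step repair has a schedule with at most $L(d)$ rounds. So line 3 minimizes over all step repairs.

**Complexity:** Line 1 takes time $2^{O(d^2)}|D|$ [18]. Line 3 dominates and takes time $2^{O(\sigma L(d))}|D|=2^{2^{2^{O(d\log d)}}}|D|$. This proves item 2 of Theorem 3.5.

## 6 Related Work

**Data repair.** Repairs by deletion and minimum repairs are studied in [1, 4, 13]. Delta rules, their semantics, and NP-hardness on unrestricted databases are due to [10]. That paper finds independent repairs with a solver and gives a greedy heuristic for step repairs; see also the MuSe system [11]. We know of no earlier study of step semantics under structural restrictions on the data.

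**Algorithmic meta-theorems.** Being a stabilizing set is a first-order property of the set. So linear time for independent semantics on bounded treewidth already follows from the optimization form of Courcelle's theorem [2, 5], and Proposition 5.4 only makes the dependence explicit. Corollary 3.6 rules out such a theorem for step semantics unless PTIME = NP. Depian et al. [6] give a uniform algorithm for Strict NP properties on bounded treedepth. Such properties pass to induced substructures. The existence of a schedule does not, since a witness can be lost.

**Observation protocols.** The closest technique is the pruning theorem of Esparza, Raskin and Weil-Kennedy for immediate observation Petri nets [7]. They let one token wait in a place from the first to the last time that the place is used. Our stretching of a child adapts this idea. Their tokens are interchangeable, so trajectories can be spliced together. Our children are nested and may all differ, so each must keep its own sequence of deletions. The subsequence bound of [15] and the matching argument deal with this.

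**Large dependence on width.** Marx and Mitsou [14] prove a triple-exponential lower bound in treewidth for a $\Sigma_3^p$-complete problem. Fichte, Hecher and Pfandler [8] obtain towers for quantified Boolean formulas. In both cases the height comes from quantifier alternation. Foucaud et al. [9] show that problems in NP can require double-exponential dependence on treewidth and treedepth. The decision version of step semantics is in NP, and its dependence on treedepth is one exponential higher still.

## 7 Conclusions and Future Work

Independent and step semantics are both NP-hard in general, but they respond very differently to structure in the data. A firing order lets disconnected parts of a database exchange long sequences of information, which makes paths hard. Bounded treedepth limits the length of these sequences to a double exponential, and the running time is exponential in that length.

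Our algorithm is a classification result and has not been implemented. The lower bounds concern one program, and it remains open to characterize the programs for which step semantics is tractable on bounded treewidth. Built-in order comparisons between variables are not covered, unless they are stored as relations and counted in the Gaifman graph.

## Appendix – Full Proofs

### Proofs from Section 4

We use two facts about sequencers.

**(F1)** *Given compact intervals $J_1<\dots<J_n$, possibly single points, an $n$-sequencer has a complete schedule with $J_i\subseteq W(p_i)$ for all $i$.* Indeed, composing a schedule with an increasing bijection of $\mathbb R$ gives a schedule. In any complete schedule the port windows are nonempty open intervals in the right order, so a suitable piecewise linear bijection exists.

**(F2)** *In the constructions below, a complete schedule of the whole database restricts to a complete schedule of each copy.* We add no $A$- or $Next$-tuples to a copy, mark only its ports, and never reuse its channels. So witnesses for its own $A$- and $Rcv$-tuples lie inside it. In particular, its port windows are in order.

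**Proof of Proposition 4.2.**

*Construction.* Put $e_h(s)=(h,\,s\bmod 2)$. For each address $\pi=(s_1,\dots,s_i)\in[r]^i$ with $0\le i<j$, take a copy $G_\pi$ of $G$. There are fewer than $r^j$ addresses. Divide an initial segment of the ports of $G_\pi$, in order, as
$$U_1\ \cdots\ U_i\quad p_{\pi1}\ \cdots\ p_{\pi r}\quad V_i\ \cdots\ V_1 .$$
Mark them as follows, always with the same fresh channel.

- The block $U_h$ consists of receivers with symbols $e_h(1),\dots,e_h(s_h)$.
- The block $V_h$ consists of receivers with symbols $e_h(s_h),\dots,e_h(r)$.
- If $i<j-1$, then $p_{\pi s}$ is a sender with symbol $e_{i+1}(s)$.

This uses $i(r+1)+r\le j(r+1)$ ports. The ports of the new network are the unmarked elements $p_\rho$ with $\rho\in[r]^j$, in lexicographic order. We write $\pi|h$ for the prefix of $\pi$ of length $h$.

*Every complete schedule orders the ports.* Fix a complete schedule. We prove the following by induction on $h$.

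- $(a_h)$, for $h\le j$: the windows $W(p_\rho)$ with $\rho\in[r]^h$ are in lexicographic order.
- $(b_h)$, for $h<j$: if $\pi$ has length at least $h$, then the ports of $G_\pi$ strictly between $U_h$ and $V_h$ have their windows inside $W(p_{\pi|h})$.

For $h=0$, read $W(p_\emptyset)$ as $\mathbb R$ and regard all ports as lying between $U_0$ and $V_0$. Both statements then hold.

Assume $(a_{h-1})$ and $(b_{h-1})$. For $\rho\in[r]^{h-1}$, the windows of $p_{\rho1},\dots,p_{\rho r}$ are in order by (F2), and lie inside $W(p_\rho)$ by $(b_{h-1})$. Together with $(a_{h-1})$, this gives $(a_h)$.

Now let $h<j$, let $\pi=(s_1,\dots,s_i)$ with $i\ge h$, and put $\rho=\pi|(h-1)$. By $(b_{h-1})$, the receivers in the blocks $U_h$ and $V_h$ of $G_\pi$ are deleted inside $W(p_\rho)$. The senders of a symbol $(h,b)$ on the fresh channel are the elements $p_{\rho's}$ with $\rho'\in[r]^{h-1}$. Only those with $\rho'=\rho$ have windows that meet $W(p_\rho)$. So each of these receivers is deleted in a window $W(p_{\rho s})$ for which $e_h(s)$ is its symbol. Call $s$ its *index*.

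Each receiver is deleted in its own window. So the deletion times increase along $U_hV_h$, and the indices do not decrease. Inside each block the symbols alternate, so there the indices strictly increase. Hence the last index of $U_h$ is at least $s_h$, and the first index of $V_h$ is at most $s_h$. Both therefore equal $s_h$.

These two receivers are thus deleted in the interval $W(p_{\rho s_h})$. The window of every port between them lies between their deletion times. This proves $(b_h)$. The statement $(a_j)$ is condition 2 of Definition 4.1.

*A complete schedule exists.* Choose nondegenerate compact intervals $J_\rho$ for all sequences $\rho$ over $[r]$ of length at most $j$. Choose them so that, whenever $\rho$ has length below $j$, the intervals $J_{\rho1}<\dots<J_{\rho r}$ lie in the interior of $J_\rho$. In $G_\pi$, with $\rho=\pi|(h-1)$, prescribe

- the point $\min J_{\rho s}$ for the receiver listed as $e_h(s)$ in $U_h$,
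- the interval $J_{\pi s}$ for $p_{\pi s}$, and
- the point $\max J_{\rho s}$ for the receiver listed as $e_h(s)$ in $V_h$.

These sets strictly increase along the ports of $G_\pi$. By (F1), the copy $G_\pi$ without its new marks has a complete schedule whose windows contain them. Take the union of these schedules, and delete each new $Rcv$-tuple at its prescribed point. That point lies in the receiver's own window and in the window of the sender $p_{\rho s}$. So rule (2) provides a witness. ∎

**Proof of Proposition 4.4.** Define
$$n_0=n,\qquad r_i=\lceil n_i^{1/j}\rceil\ge2,\qquad n_{i+1}=j(r_i+1)\le3j\,n_i^{1/j}.$$
Since $j\ge2$, induction gives $n_i\le9j^2\,n^{1/j^i}$. Since $j^j\ge\log n$, we get $n_j\le18j^2$.

Start with a chain that has $n_j$ ports. Apply Proposition 4.2 with $r=r_{j-1},\dots,r_0$ in turn. The application with $r_i$ needs $n_{i+1}$ ports and produces $r_i^j\ge n_i$. Keep the first $n$ ports of the result.

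The application with $r_i$ takes fewer than $r_i^j\le2^jn_i$ copies. So the number of chains is at most
$$\prod_{i<j}2^jn_i\le(2^j\cdot9j^2)^j\,n^2=2^{O(j^2)}n^2 .$$
Each chain element contributes at most five tuples, which gives the size bound. The construction is explicit and takes time polynomial in that bound.

For the treedepth, remove the $2(j-1)$ symbols, which all applications share. After this, removing the fresh channel of an application disconnects its copies from each other. So each application adds at most one, and the treedepth is at most
$$2(j-1)+j+\lceil\log(n_j+2)\rceil=O(j).$$
The same bound holds for any union of copies of this sequencer. ∎

**Proof of Proposition 4.5.** Take copies $G_0,\dots,G_g$ of $G$, and add the following tuples to obtain $D_0$.

- In $G_0$, for each $s\in[K]$, put $C_0$ and $C_1$ on port $2s-1$, and $C_\#$ on port $2s$.
- In $G_i$ with $i\ge1$, for each $s\le|w_i|$, put $R_{w_i[s]}$ on port $2s-1$, and $R_\#$ on port $2s$.

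*Positive instances.* Let $w^*$ be a common supersequence of length $K$, and let $f_i$ embed $w_i$ in $w^*$. At time $0$, delete every $C_\#$-tuple, and delete the tuple of $C_{w^*[s]}$ on port $2s-1$ of $G_0$.

By (F1), schedule $G_0$ so that the window of port $q$ contains the integer $q$. Schedule $G_i$ so that the windows of ports $2s-1$ and $2s$ contain $2f_i(s)-1$ and $2f_i(s)$, respectively. Delete the $R$-tuples on these ports at those times. Rule (5) provides their witnesses.

At the end no tuple of $A$, $Rcv$, $R_b$ or $C_\#$ remains, and no element has both $C_0$ and $C_1$. So the deleted set is stabilizing. It is contained in $D_0$.

*Negative instances.* We show that a step repair with fewer than $M$ tuples yields a common supersequence. Fix a schedule for such a repair. Some $Z$-tuple survives, so by rule (6) all tuples of $A$, $Rcv$ and the relations $R_b$ are deleted. By (F2), the port windows of every copy are in order.

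By rule (3) and stability, exactly one of the two tuples on port $2s-1$ of $G_0$ is deleted. Let its subscript be $w^*[s]$.

By rule (5), each $R_b$-tuple of $G_i$ is deleted in its own window, and also in the window of a port of $G_0$ whose $C_b$-tuple is deleted. This defines a nondecreasing, letter-preserving map from the positions of $w_i[1]\,\#\,w_i[2]\,\#\cdots$ to those of $w^*[1]\,\#\,w^*[2]\,\#\cdots$. Adjacent letters differ, so the map is strictly increasing. Hence every $w_i$ is a subsequence of $w^*$. ∎

**Proof of Theorem 3.5, items 3–5.**

*Item 3.* For $j\ge2$, take the sequencer $G$ of Proposition 4.4 with $n=2^{j^j}$. Add $|G|+1$ tuples of $Z$ on fresh elements. The treedepth is $O(j)$.

The set $S$ of all $A$- and $Rcv$-tuples is a step repair. By rule (6), every step repair contains either $S$ or all of $Z$. So $S$ is the unique minimum step repair. Every schedule for $S$ is complete, so its $n$ port windows start at distinct times. It therefore has at least $2^{j^j}$ rounds. Choosing $j$ proportional to $d$ proves the claim.

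*Item 4.* Apply Proposition 4.5 with $N=|D_0|\ge2$ and $M=N^c$, for an integer $c\ge2$ with $c\varepsilon>2$. We may assume $\varepsilon<1$. Then $|D|\le2N^c$, and the gap is
$$M/N=N^{c-1}>|D|^{1-\varepsilon}.$$

If $G$ is a chain, the Gaifman graph of $D$ is a disjoint union of paths.

For the second claim, take $G$ from Proposition 4.4, with $j\ge2$ the least integer such that $j^j\ge\log n$. Then $j\log j=O(\log\log n)$, so $2^{O(j^2)}=n^{o(1)}$ and the reduction takes polynomial time. The treedepth is $O(j)=O(\log\log n/\log\log\log n)$, and $|D|\ge n$.

*Item 5.* The databases just built satisfy $d\log d=O(\log\log n)$ and $|D|=n^{O(1)}$. On them, the supposed algorithm takes time
$$2^{2^{2^{o(\log\log n)}}}n^{O(1)}=2^{n^{o(1)}}.$$
Binary Supersequence is NP-hard. So 3-SAT on $n$ variables would also be solvable in time $2^{n^{o(1)}}$, contradicting ETH. ∎

### Proofs from Section 5

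**Proof of Lemma 5.1.** Let $f(m,\sigma)$ be one more than the largest possible number of positions used. Then $f=1$ when $m=0$ or $\sigma=0$.

Let $m,\sigma\ge1$. A word that omits a letter is covered by $f(m,\sigma-1)$. Any other word can be written as $w'bw''$, where $w'b$ is the shortest prefix that contains all $\sigma$ letters.

The part of a leftmost embedding that lies in $w'$ is a leftmost embedding in $w'$, and $w'$ has $\sigma-1$ letters. Every nonempty leftmost embedding starts in $w'b$. So its part in $w''$ has length at most $m-1$, and that part is a leftmost embedding in $w''$. Counting the position of $b$ as well, we get
$$f(m,\sigma)\le f(m,\sigma-1)+f(m-1,\sigma).$$
Hence $f(m,\sigma)\le\binom{m+\sigma}{\sigma}=\prod_{i=1}^{\sigma}\frac{m+i}{i}\le(m+1)^\sigma$. ∎

**Proof of Proposition 5.2.** Let $\tau$ be the schedule, and fix a witness for each deleted tuple. Let $X$ consist of $v$ and its ancestors, without the dummy root. A tuple of $D_c$ has all its elements in $X\cup T_c$. A tuple outside $B$ has no element in any $T_c$.

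*Step 1: pieces and requests.* In a witness, substitute the values of all variables that are mapped into $X$. Group the base and delta atoms by whether they are mapped into a particular $D_c$ or outside $B$. Each group is an $X$-pattern, which we call a *piece*. There are at most $k$ pieces. The piece mapped outside $B$, if there is one, is the *outer piece*. If the head tuple lies in $D_c$, the piece mapped into $D_c$ is its *own piece*.

Different pieces share no variable, since their variables are mapped into disjoint sets of elements. For the same reason, we have the following exchange property.

> **(E)** Keep the substitution. Map the outer piece outside $B$, and map the other pieces into the sets $D_c$ of distinct children. Suppose each piece maps its variables outside $X$ and satisfies its own inequalities. Then the union is an assignment to the rule that satisfies all its inequalities.

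The *request* of a deleted tuple $t\in B$ records the rule of its witness, the substitution, the partition into pieces, and which pieces are the own and the outer one. Each variable gets one of at most $d+1$ labels, and each atom gets one of at most $k+2$. So there are at most $\sigma$ requests.

*Step 2: one request per time.* Number the requests by $1,\dots,\sigma$. Choose $\delta>0$ so that $\sigma\delta$ is smaller than every gap between distinct finite values of $\tau$. Add $q\delta$ to the time of each deleted tuple of $B$ whose request has number $q$. This preserves all strict inequalities between times, so all witnesses remain valid. From now on $\tau$ denotes this schedule.

Deleted tuples of $B$ with the same time now have the same request. Each child uses at most $m=\sigma\ell$ finite times.

List the finite times of $B$ in increasing order and label each with its request. This gives a word $w$, whose positions we identify with times. The times of a child $c$ give a subsequence $w_c$ of length at most $m$. Any embedding of $w_c$ in $w$ assigns new times to the deleted tuples of $D_c$. It preserves their order and their ties, and it puts each tuple at a time labelled with its own request.

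*Step 3: cells.* Let $Y$ be the set of times used by leftmost or rightmost embeddings of subsequences of $w$ of length at most $m$. By Lemma 5.1 and symmetry, $|Y|<2(m+1)^\sigma$. A *cell* is a point of $Y$ or a connected component of $\mathbb R\setminus Y$. There are at most $4(m+1)^\sigma$ cells.

Say that a child $c$ *supplies* an $X$-pattern $a$ at time $z$ if $a$ has a match at time $z$ that uses only tuples of $D_c$.

**Claim.** *If $c$ supplies $a$ at some time in a cell $I$, then under some embedding of $w_c$ in $w$ it supplies $a$ at every time in $I$.*

If $I$ is a point, keep the times of $c$. Otherwise $I$ is an open interval. A match is defined by finitely many strict inequalities. So $c$ supplies $a$ at some $z\in I$ that is not a position of $w$.

Write $w_c=w'w''$, split at $z$. Use the leftmost embedding of $w'$ and the rightmost embedding of $w''$. The first lies before $z$ and inside $Y$, so it lies before all of $I$. Likewise the second lies after all of $I$. Together they embed $w_c$. At every time in $I$, the tuples of $D_c$ are now in the state that they had at $z$. This proves the claim.

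*Step 4: the new times.* A *task* is a triple $(I,a,i)$, where $I$ is a cell, $a$ is an $X$-pattern and $i\in[k]$. Form the bipartite graph that joins $(I,a,i)$ to every child that supplies $a$ under $\tau$ at some time in $I$.

By Kőnig's theorem, this graph has a matching and a vertex cover such that the cover consists of exactly one endpoint of each matching edge. Call a child *pinned* if it is in the cover. Each task in the cover is matched to an unpinned child, its *partner*, and distinct tasks have distinct partners. Define $\tau'$ as follows.

- Tuples outside $B$, and tuples of pinned children, keep their times.
- The partner of a task $(I,a,i)$ in the cover uses the embedding from the claim.
- Every other child $c$ uses the leftmost embedding of $w_c$.

Then $\tau'$ deletes the same set as $\tau$. The number of pinned children and partners together is the size of the matching. This is at most the number of tasks, which is at most $4k\sigma(m+1)^\sigma$. All other children use only times in $Y$. Since $k\le\sigma\le m$ and $m+1\le\ell^2$, the number of finite values of $\tau'$ on $B$ is at most
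$$(2+4k\sigma m)(m+1)^\sigma\le(m+1)^{\sigma+4}\le\ell^{2\sigma+8}.$$

*Step 5: $\tau'$ is a schedule.* Let $t$ be a deleted tuple, and put $y=\tau'(t)$. Choose a tuple $t^*$ with $\tau(t^*)=y$ as follows.

- If $t\notin B$, or if the child of $t$ is pinned, take $t^*=t$.
- Otherwise take $t^*\in B$ with the same request as $t$. It exists because the new times come from an embedding in $w$.

We build a witness for $t$ from the witness of $t^*$, keeping its rule and substitution.

Map the outer piece as in the witness of $t^*$. The times of its tuples have not changed, so it is still valid at $y$. If $t\notin B$, this piece determines the head tuple, which is $t$.

If $t\in D_c$, map the own piece as in the witness of $t$. This is possible because $t$ and $t^*$ have the same request. The piece is valid at $y$ because the order of times in $D_c$ is preserved. It makes $t$ the head tuple.

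Under $\tau$, the remaining pieces are supplied at time $y$ by distinct children, none of which contains $t^*$. For each piece whose supplier is pinned, keep its match. No such supplier is the child of $t$, because either $t^*=t$ or the child of $t$ is unpinned.

Finally, consider a piece $a$ whose supplier is unpinned, and let $I$ be the cell of $y$. The supplier is adjacent to all $k$ tasks $(I,a,i)$, so all these tasks are in the cover. Their $k$ partners supply $a$ at time $y$ under $\tau'$. There are at most $k$ pieces in all. So we can treat such pieces one at a time, and give each a partner that no other piece uses.

By (E), the result is an assignment to the rule. It is a witness for $t$ under $\tau'$. ∎

**Proof of Proposition 5.3.** Put $\ell_h=(\sigma+1)^{(2\sigma+9)^h}$. Apply Proposition 5.2 at every node, treating children before their parent. We show that after a node $v$ whose subtree has height $h$ is treated, the schedule takes at most $\ell_h$ finite values on $D_v$. A leaf has height $1$.

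Treating a node changes no tuple of $D_u$ for an incomparable node $u$. So when $v$ is reached, each of its children uses at most $\ell_{h-1}$ values. The set $D_v\setminus B$ consists of tuples over $v$ and its ancestors, so it has at most $\sigma$ tuples. After $v$ is treated, the number of values on $D_v$ is therefore at most
$$\ell_{h-1}^{\,2\sigma+8}+\sigma\le\ell_{h-1}^{\,2\sigma+9}=\ell_h .$$
The dummy root has height at most $d+1$, which gives $L(d)$. Since $\sigma=d^{O(1)}$, we have $\log\log L(d)=O(d\log d)$. ∎

**Proof of Proposition 5.4.** By duplicating bags, make the decomposition tree have degree at most three. Let $X_u$ be the bag of node $u$. Store each tuple at one node whose bag contains its elements. A schedule with at most $L$ rounds can be rescaled to take values in $[L]\cup\{\infty\}$.

Consider any function $\tau:D\to[L]\cup\{\infty\}$. For adjacent nodes $u$ and $u'$, define the *message* from $u$ to $u'$ as a set of pairs $(a,z)$, where $z\in[L+1]$ and $a$ is an $(X_u\cap X_{u'})$-pattern. It contains $(a,z)$ if $a$ has a match at time $z$ among the tuples stored on the side of $u$.

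Take an assignment to a rule or a pattern, and substitute the values of the variables that are mapped into $X_u$. Split the atoms by where their tuples are stored: at $u$, or beyond a particular neighbor $u'$. The atoms stored at $u$ have no variables left. Those beyond $u'$ form an $(X_u\cap X_{u'})$-pattern.

An element outside $X_u$ occurs beyond at most one neighbor, so these parts share no variable. Conversely, matches of parts that share no variable always combine. An inequality between variables of different parts holds automatically, as does one between a remaining variable and a substituted one. Inequalities between substituted variables are checked directly.

There are $d^{O(1)}$ substitutions and splits. By trying all of them, we can compute the following from the times of the tuples at $u$ and the messages into $u$:

1. the message to each neighbor, using only the messages from the other neighbors;
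2. whether every deleted tuple stored at $u$ has a witness;
3. whether some rule body is satisfied at time $L+1$, that is, in the final state.

A *configuration* of $u$ gives times to its at most $\sigma$ tuples and values to its at most six incoming and outgoing messages. There are at most $(L+1)^\sigma2^{6\sigma(L+1)}=2^{O(\sigma L)}$ configurations. Keep those in which the outgoing messages are as computed in (1), test (2) succeeds, and test (3) finds no satisfied body.

Suppose we choose a kept configuration at every node so that neighbors agree on their shared messages. By induction on the size of the sending side, every message is then the true message of the resulting function $\tau$. So such choices correspond exactly to the schedules into $[L]\cup\{\infty\}$ whose deleted set is stabilizing. One bottom-up pass minimizes the number of deleted tuples, in time $2^{O(\sigma L)}$ per node.

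For independent semantics, take $L=1$, omit test (2), and give the auxiliary tuples of Section 2 the time $\infty$. ∎
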